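\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Limits of Projection Diagnostics for Directional Asymmetry in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many one-dimensional projections are needed to rule out quantile skewness in a $p$-dimensional distribution. The covariance matrix is assumed to be at most the identity. Skewness is measured in directions whose projected density is bounded above, and bounded below on a fixed interval. For large $p$ and $2\le m\le e^p$, the largest skewness compatible with exactly symmetric projections in the best $m$ directions has order $\min\{1,(p/\log^2m)^{1/3}\}$. Random directions attain this order. Excluding a small fixed amount of skewness therefore takes $\exp\{\Theta(\sqrt p)\}$ directions. We also show, for $1\le L\le K\le p$, that skewness $\Delta$ in one such direction forces asymmetry $e^{-L}$ in a fraction $e^{-K}$ of all directions once $KL\ge Cp/\Delta^3$. For small $\Delta$ this condition is sharp up to the constant. It gives the threshold $\log m\,\log n\asymp p/\Delta^3$ for a distribution-free test with $n$ observations and $m$ random directions, when $p^2\le n\le m\le e^p$. The positive results use all quantile levels of the searched projections.
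\end{abstract}

\section{Introduction}\label{sec:intro}

By the theorem of \citet{cw}, a centered multivariate law is centrally symmetric if all of its one-dimensional projections are symmetric. Under moment conditions of Carleman type, a set of directions of positive measure already determines a law \citep{bmr,cfr}. A finite set does not, even when the observed projections are Gaussian \citep{ht,mp}. Since a projection diagnostic inspects finitely many directions, it matters how large an undetected departure can be.

\citet{bd} proposed such a diagnostic. Its skewness component maximizes a Bowley-type coefficient over random and coordinate directions. They proved that a random search finds half of a skewness $\Delta$ when one direction falls in a suitable spherical cap. That result assumes Lipschitz dependence on the direction, and a cap of fixed radius below $\pi/2$ requires $e^{cp}$ trials. Their consistency theorem is relative to the searched directions, and they point out that a global conclusion would need further control.

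Quantitative uniqueness from finitely many projections goes back to \citet{kk} and \citet{kr}. The standard route to such estimates is to match moments. For laws on a ball of radius $O(\sqrt p)$, this route uses $k\asymp\sqrt p$ moments to reach a fixed accuracy, and hence $\binom{p+k-1}{k}=\exp\{\Theta(\sqrt p\log p)\}$ directions. It gives no lower bound, and it is unavailable for the heavy-tailed laws that motivate quantile methods. More recently, \citet{chol} found the sharp logarithmic modulus for recovering a law on a ball from directions that omit a cap and satisfy a Remez inequality. The constants there depend on the dimension, and finite sets do not satisfy that inequality. \citet{nws} and \citet{zig} compare Wasserstein distances with sliced versions that use the whole sphere. We know of no earlier matching bounds for the number of directions as the dimension grows.

We obtain such bounds for laws with covariance at most the identity. Skewness is measured in \emph{regular} directions, where the projected density is bounded above, and bounded below on a fixed interval. No higher moments and no smoothness in the direction are assumed. For large $p$ and $2\le m\le e^p$, the largest skewness that can be hidden from the best set of $m$ directions has order
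\[
\min\Bigl\{1,\Bigl(\frac{p}{\log^2m}\Bigr)^{1/3}\Bigr\}
\]
(Theorem~\ref{thm:main}). Here ``hidden'' means that every searched projection is exactly symmetric, so more observations or more quantile levels do not help the diagnostic. Equivalently, for $Cp^{-1/3}\le\Delta\le c$, excluding skewness $\Delta$ takes $\exp\{\Theta(\sqrt p\,\Delta^{-3/2})\}$ directions.

Three further results describe the limits of a finite search. First, for a law fixed before the directions are drawn, Theorems~\ref{thm:detect} and~\ref{thm:fixed} give the trade-off between the size $e^{-L}$ of a signal and the fraction $e^{-K}$ of directions that carry it. For small $\Delta$ and $1\le L\le K\le p$, the boundary is $KL\asymp p/\Delta^3$. Second, Corollary~\ref{cor:test} turns this into a threshold for an explicit test. Third, with $\exp\{o(\sqrt p)\}$ directions, a hidden projection can converge to any centered law of variance at most one (Theorem~\ref{thm:any}). Our positive results need the whole law of each searched projection, whereas \citet{bd} use a fixed list of levels. The constructions apply in both settings.

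Section~\ref{sec:framework} defines the functionals and the class of distributions. Section~\ref{sec:theory} contains the results and their proofs, first for random directions and then for arbitrary direction sets. Section~\ref{sec:conclusions} discusses limitations and open questions.

\section{Mathematical framework}\label{sec:framework}

Let $p\ge2$, and let $\zeta_p$ be the uniform probability measure on the unit sphere $\Sp$. Write $X\in\cP_p$ if $X$ is a random vector in $\R^p$ with $\E X=0$ and $\Cov(X)\preceq I$. The skewness functionals below are location invariant, so the centering is no restriction.

If $U$ is uniform on $\mathbb S^{k-1}$ with $k\ge2$, then $1-U_1^2$ has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law. Its likelihood ratio to $\mathrm{Beta}(\frac{k-1}2,1)$ is increasing, so
\begin{equation}\label{eq:cap}
\Prob(1-U_1^2\le y)\le y^{(k-1)/2},\qquad 0\le y\le1.
\end{equation}

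\subsection{Directional asymmetry functionals}

Let $F_u$ and $Q_a(u)=\inf\{t:F_u(t)\ge a\}$ be the distribution function and the quantiles of $u^\top X$. For $0<a<1/2$, the directional quantile skewness is
\[
\gamma_a(u)=\frac{Q_{1-a}(u)+Q_a(u)-2Q_{1/2}(u)}{Q_{1-a}(u)-Q_a(u)}\in[-1,1],
\]
with $0/0=0$. Fix a finite nonempty set $\cA_S\subset(0,1/2)$ and put $S(u)=\max_{a\in\cA_S}|\gamma_a(u)|$. The population summary of \citet{bd} is the maximum of $S$ over the searched directions.

We also use two functionals that involve all levels:
\[
\Gamma(u)=2\int_0^{1/2}|\gamma_a(u)|\,da,\qquad
A(u)=\frac12\inf_{z\in\R}\sup_{t\in\R}\bigl|\Prob(u^\top X\le t)-\Prob(2z-u^\top X\le t)\bigr|.
\]
The second goes back to \citet{sn}. It vanishes when $u^\top X$ is symmetric about some point. Its empirical version satisfies $|\widehat A(u)-A(u)|\le\|\widehat F_u-F_u\|_\infty$.

For two vectors $X,X^*\in\cP_p$, define
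\[
D_u(t)=\Prob(u^\top X\le t)-\Prob(u^\top X^*\le t),\qquad w(u)=\int_\R|D_u(t)|\,dt .
\]
Unless stated otherwise, $X^*=-X$, and then $A(u)\le\|D_u\|_\infty$. The number $w(u)$ is the Wasserstein distance $W_1$ between the two projections. The variance bound and integration by parts give
\begin{equation}\label{eq:basic}
|D_u(t)|\le t^{-2},\qquad w(u)\le2,\qquad
\bigl|\E e^{isu^\top X}-\E e^{isu^\top X^*}\bigr|\le|s|\,w(u).
\end{equation}

\subsection{Regular directions}

Put $R=(\min\cA_S)^{-1/2}$ and fix a constant $b$. A direction $v$ is \emph{regular} for $X$ if $v^\top X$ has a density that is at most $b$ on $\R$ and at least $1/b$ on $[-R,R]$. The lower bound is the usual condition for stable quantiles, as in Assumption~2 of \citet{bd}. The upper bound excludes a skewed projection of negligible scale. Write $X\in\cP_p(\Delta)$ if $X\in\cP_p$ and $S(v)\ge\Delta$ for some regular $v$. Nothing is required of the other directions.

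We take $b\ge b_0$, where $b_0$ depends only on $\cA_S$ and is specified in Section~\ref{sec:fixed}. This ensures that our examples belong to the class. The positive constants $c$, $C$ and $p_0$ depend only on $\cA_S$ and $b$, and may change between occurrences. The same convention applies to $\asymp$.

\section{Theoretical results}\label{sec:theory}

We first compare the measures of asymmetry. We then prove matching bounds for a random search against a fixed law. Finally, we construct laws whose projections on a prescribed set of directions are exactly symmetric.

\subsection{Population comparison of the functionals}

The first lemma lets us work with $D_u$ in place of quantiles.

\begin{lemma}[Comparison of asymmetry measures]\label{lem:compare}
Let $X\in\cP_p$ and $u\in\Sp$.
\begin{enumerate}
\item[(i)] We have $w(u)\le23\min\{A(u),\Gamma(u)\}^{1/2}$.
\item[(ii)] Suppose that $u$ is regular. For $a\in\cA_S\cup\{1/2\}$, the quantiles $Q_a,Q_{1-a}$ lie in $[-R,R]$ and satisfy $|Q_a+Q_{1-a}|\le b\,|D_u(Q_a)|$. Moreover, $S(u)\le C\|D_u\|_\infty$.
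\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=u^\top X$. For the bound involving $A$ we may assume $A(u)<1/8$, since $w\le2$. Take $z$ such that $Y$ and $2z-Y$ have Kolmogorov distance $\delta<1/4$. Then $\Prob(Y\le z)$ and $\Prob(Y\ge z)$ are both at least $3/8$. By Chebyshev's inequality $z^2\le8/3$, so $\E(Y-z)^2\le4$ and
\[
W_1(Y,2z-Y)\le\int_\R\min\{\delta,4t^{-2}\}\,dt=8\sqrt\delta .
\]
Comparing means gives $2|z|\le8\sqrt\delta$. Hence $w(u)\le16\sqrt\delta$, and we let $\delta\to2A(u)$.

For the bound involving $\Gamma$, put $N_a=Q_{1-a}+Q_a-2Q_{1/2}$ and $B=\int_0^{1/2}|N_a|\,da$. Since $\int_0^{1/2}N_a\,da=-Q_{1/2}$, we have $|Q_{1/2}|\le B$. Thus $w(u)=2\int_0^{1/2}|Q_a+Q_{1-a}|\,da\le4B$. By the Cauchy--Schwarz inequality,
\[
B^2\le\int_0^{1/2}\gamma_a^2\,da\int_0^{1/2}(Q_{1-a}-Q_a)^2\,da\le\frac{\Gamma(u)}2\cdot2\E Y^2\le\Gamma(u).
\]

In (ii), Chebyshev's inequality places the quantiles in $[-R,R]$. Since $F_u$ is continuous, $D_u(Q_a)=F_u(-Q_a)-F_u(Q_{1-a})$. The lower density bound now gives the stated inequality. So $|N_a|\le2b\|D_u\|_\infty$, while the upper density bound gives $Q_{1-a}-Q_a\ge(1-2a)/b$.
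\end{proof}

\subsection{Detectability by random directions}

Averaging a characteristic function over a Gaussian cloud of frequencies amounts to damping the law by $e^{-\lambda\|x\|^2/2}$. For large $\lambda$ the cloud is wide, so the average is controlled by typical directions. We then extrapolate to $\lambda=0$. Extrapolation by Hadamard's theorems is a classical device; \citet{ms} use it in a similar spirit for population recovery.

\begin{lemma}[Extrapolation from a half-line]\label{lem:extrap}
Let $\psi$ be $M$-Lipschitz on $\{\Re z\ge0\}$ and analytic in its interior. Suppose that $N\ge1$ and that $|\psi(z)|\le Mze^{-N}$ for all real $z\ge1$. Then $|\psi(0)|\le60M/N$.
\end{lemma}

\begin{proof}
Put $h=1/\lceil N\rceil$ and $\chi(z)=\{\psi(z)-\psi(z+h)\}/(1+z)$. On the half-plane, $|\chi|\le Mh$. On $[1,\infty)$, we have $|\chi|\le2Me^{-N}\le4Mhe^{-N/2}$.

The sine function maps the strip $0<\Re\omega<\pi/2$ into the open half-plane, and maps the line $\Re\omega=\pi/2$ into $[1,\infty)$. Apply the three-lines theorem to $\chi(\sin\omega)$. For $0\le x\le1$ it gives
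\[
|\chi(x)|\le Mh\,(4e^{-N/2})^{(2/\pi)\arcsin x}\le4Mh\,e^{-Nx/\pi}.
\]
Now telescope over the points $x=jh$, using $1/2\le Nh\le1$:
\[
|\psi(0)|\le Me^{-N}+8Mh\sum_{j\ge0}e^{-j/(2\pi)}\le60M/N.\qedhere
\]
\end{proof}

\begin{proposition}[From most directions to every direction]\label{prop:spread}
Let $X,X^*\in\cP_p$ and $0<L\le K\le p$. Suppose that $\zeta_p\{u:w(u)>e^{-L}\}\le e^{-K}$. If $v^\top X$ has a density bounded by $b$, then
\[
\|D_v\|_\infty\le C\Bigl(\frac p{KL}\Bigr)^{1/3}.
\]
\end{proposition}

\begin{proof}
Put $r=\{p/(KL)\}^{1/3}$. We may assume $r\le1/2$. Since $K\le p$, we have $L\ge r^{-3}\ge8$. Let $\varphi$ be the difference of the characteristic functions of $X$ and $X^*$. Fix $s\ne0$ and define, for $\Re\lambda\ge0$,
\[
\Psi(\lambda)=\E e^{isv^\top X-\lambda\|X\|^2/2}-\E e^{isv^\top X^*-\lambda\|X^*\|^2/2}.
\]
This function is analytic in the open half-plane, and $\Psi(0)=\varphi(sv)$. It is $p$-Lipschitz because $\E\|X\|^2$ and $\E\|X^*\|^2$ are at most $p$. For real $\lambda>0$, we have $\Psi(\lambda)=\E\varphi(\xi)$ with $\xi\sim N_p(sv,\lambda I)$.

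Let $\lambda\ge\lambda_0=2s^2/K$. Under $N_p(0,\lambda I)$, the direction $\xi/\|\xi\|$ is uniform, and the likelihood ratio of $N_p(sv,\lambda I)$ has second moment $e^{s^2/\lambda}\le e^{K/2}$. For $\xi\sim N_p(sv,\lambda I)$, the Cauchy--Schwarz inequality therefore gives
\[
\Prob\{w(\xi/\|\xi\|)>e^{-L}\}\le e^{K/4}e^{-K/2}=e^{-K/4}.
\]
Consequently $\E w(\xi/\|\xi\|)^2\le e^{-2L}+4e^{-K/4}\le5e^{-L/4}$. Also $\E\|\xi\|^2=s^2+p\lambda\le2p\lambda$. By \eqref{eq:basic},
\[
|\Psi(\lambda)|\le\E\{\|\xi\|\,w(\xi/\|\xi\|)\}\le4\sqrt{p\lambda}\,e^{-L/8}.
\]

Apply Lemma~\ref{lem:extrap} to $\psi(z)=\Psi(\lambda_0z)$, with $M=p\lambda_0+4\sqrt{p\lambda_0}$ and $N=L/8$. Since $p\lambda_0=2s^2Lr^3$ and $L^{-1/2}\le r^{3/2}$, we obtain
\[
|\varphi(sv)|\le Cr^3(s^2+|s|).
\]
Esseen's smoothing inequality \citep[Section XVI.3]{feller} states that, for every $T>0$,
\begin{equation}\label{eq:esseen}
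\|D_v\|_\infty\le\frac1\pi\int_{-T}^T\frac{|\varphi(sv)|}{|s|}\,ds+\frac{24b}{\pi T}.
\end{equation}
Taking $T=1/r$ proves the claim.
\end{proof}

\begin{theorem}[Detection without directional smoothness]\label{thm:detect}
Let $X\in\cP_p(\Delta)$ with $\Delta>0$. If $0<L\le K\le p$ and $KL\ge Cp/\Delta^3$, then
\[
\zeta_p\bigl\{u:\min\{A(u),\Gamma(u)\}>e^{-L}\bigr\}>e^{-K}.
\]
In particular, $m$ independent uniform directions meet this set with probability at least $1-\exp(-me^{-K})$.
\end{theorem}

\begin{proof}
The assumptions imply $L\ge C$, so $23e^{-L/2}\le e^{-L/4}$ when $C$ is large. If the conclusion fails, Lemma~\ref{lem:compare}(i) gives $\zeta_p\{w>e^{-L/4}\}\le e^{-K}$. Proposition~\ref{prop:spread} and Lemma~\ref{lem:compare}(ii) then give $\Delta\le C'\{4p/(KL)\}^{1/3}$, where $C'$ does not depend on $C$. This is a contradiction for large $C$.
\end{proof}

The cap argument looks for a signal of size $\Delta/2$. Theorem~\ref{thm:detect} shows how many directions are saved by accepting a smaller signal. For fixed $\Delta$ and large $p$, both $K$ and $L$ can be of order $\sqrt p$.

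\subsection{Contaminated rank-one alternatives}\label{sec:fixed}

Our lower bounds use a small contaminating component that is narrow along the skewed direction and wide in the others. We begin with a univariate law whose asymmetry contains no low frequencies.

Fix a real even Schwartz function $g$ with $\|g'\|_1=1$, whose Fourier transform $\widehat g$ is nonnegative and supported in $\{1\le|s|\le2\}$. Then $g(0)>0$. Let $V_0$ have density $|g'|+g'$. Integration by parts gives
\begin{equation}\label{eq:V0}
\E V_0=0,\qquad\Prob(V_0\le0)=\tfrac12+g(0),\qquad\E\sin(sV_0)=-s\,\widehat g(s).
\end{equation}
Call a centered variable $V$ \emph{admissible} if it has a density bounded by $C_0$, if $\E V^2\le C_0$, and if $|\Prob(V\le0)-1/2|\ge1/C_0$. Here $C_0\ge10$ is an absolute constant, chosen so that $V_0$ is admissible. Set $b_0=\max\{1+2C_0,\,8e^{R^2}\}$.

\begin{lemma}[Skewness of a small mixture]\label{lem:mixture}
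Let $0<\varepsilon\le c$ and $v\in\Sp$. Suppose that $X'$ is centered, $\varepsilon\Cov(X')\preceq I/2$, and $v^\top X'/\varepsilon$ is admissible. Let $X$ have law
\[
(1-\varepsilon)N_p(0,\Sigma)+\varepsilon\,\mathrm{Law}(X'),\qquad
\Sigma=\frac{I-\varepsilon\Cov(X')}{1-\varepsilon}.
\]
Then $\Cov(X)=I$, the direction $v$ is regular, and $|\gamma_a(v)|\ge c\varepsilon$ for every $a\in\cA_S$. More generally, $u$ is regular whenever $u^\top X'$ has a density bounded by $2C_0/\varepsilon$.
\end{lemma}

\begin{proof}
For $\varepsilon\le1/2$ we have $I/2\preceq\Sigma\preceq2I$. In every direction, the Gaussian component therefore contributes a density at most $1$, and at least $e^{-R^2}/8$ on $[-R,R]$. This proves the regularity statements.

Consider the direction $v$, and write $V=v^\top X'/\varepsilon$. We have $b|Q_{1/2}|\ge|F_v(0)-1/2|\ge\varepsilon/C_0$. For $a\in\cA_S$ and small $\varepsilon$, we also have $b|Q_a|\ge F_v(0)-a\ge c$. By Lemma~\ref{lem:compare}(ii),
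\[
|Q_a+Q_{1-a}|\le b|D_v(Q_a)|\le b\varepsilon\,\Prob(\varepsilon|V|\ge|Q_a|)\le C\varepsilon^3 .
\]
Thus the numerator of $\gamma_a(v)$ is at least $2\varepsilon/(bC_0)-C\varepsilon^3$ in absolute value. Its denominator is at most $2R$.
\end{proof}

The next example hides an oscillation behind orthogonal noise. This mechanism appears in the hidden-direction laws of \citet{dks} and in the parity construction of \citet{chol}. Our choice of scales makes it match Theorem~\ref{thm:detect} in both $p$ and $\Delta$.

\begin{theorem}[Sharpness for a fixed law]\label{thm:fixed}
For every $0<\Delta\le c$ there is $X\in\cP_p(\Delta)$ with identity covariance and the following property. For every $1\le K\le2p$,
\[
\max\{A(u),S(u)\}\le\exp\Bigl(-\frac{cp}{\Delta^3K}\Bigr)
\]
outside a set of directions that has measure at most $e^{-K}$ and contains no coordinate direction.
\end{theorem}

\begin{proof}
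Take $v=p^{-1/2}(1,\ldots,1)^\top$ and $X'=\varepsilon V_0v+(2\varepsilon)^{-1/2}Z$, where $Z$ is standard Gaussian on $v^\perp$ and independent of $V_0$. With $\varepsilon=C\Delta$, Lemma~\ref{lem:mixture} gives $X\in\cP_p(\Delta)$.

Put $\rho=u^\top v$. The density of $u^\top X'$ is at most $C_0/(\varepsilon|\rho|)$, and also at most $\{\varepsilon/(1-\rho^2)\}^{1/2}$. One of $\rho^2$ and $1-\rho^2$ is at least $1/2$, so every direction is regular. Moreover,
\[
\E\sin(su^\top X)=\varepsilon\,\E\sin(s\varepsilon\rho V_0)\,e^{-(1-\rho^2)s^2/(4\varepsilon)}.
\]
By \eqref{eq:V0}, this vanishes unless $1\le|s\varepsilon\rho|\le2$. Letting $T\to\infty$ in \eqref{eq:esseen} gives
\[
\|D_u\|_\infty\le\varepsilon\exp\Bigl(-\frac{1-\rho^2}{4\varepsilon^3\rho^2}\Bigr),
\]
where the right side is zero if $\rho=0$.

By \eqref{eq:cap}, the set $\{1-\rho^2<e^{-2K/(p-1)}\}$ has measure at most $e^{-K}$. It contains no coordinate direction, since $1-1/p\ge e^{-1/(p-1)}$. Outside it,
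\[
\frac{\rho^2}{1-\rho^2}\le e^{2K/(p-1)}-1\le\frac{CK}p.
\]
Finally, $\max\{A(u),S(u)\}\le C\|D_u\|_\infty$ by Lemma~\ref{lem:compare}(ii), and $C\varepsilon\le1$ for small $\Delta$.
\end{proof}

Thus, for small $\Delta$ and $1\le L\le K\le p$, the conclusion of Theorem~\ref{thm:detect} fails for this law whenever $KL\le cp/\Delta^3$.

\subsection{Finite-sample trade-off between directions and observations}

Take $n$ independent observations and, independently of them, $m$ independent uniform directions $u_1,\ldots,u_m$. Consider the test that rejects symmetry when
\[
\max_{1\le j\le m}\widehat A(u_j)>t,\qquad t=\sqrt{(\log m)/n}.
\]
The probabilities below are over both the data and the directions.

\begin{corollary}[Threshold for the random-direction test]\label{cor:test}
Let $p\ge16$, $p^2\le n\le m\le e^p$, and $0<\Delta\le c$.
\begin{enumerate}
\item[(i)] Under every centrally symmetric law, the test rejects with probability at most $2/m$.
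\item[(ii)] If $\log m\,\log n\ge Cp/\Delta^3$, it rejects with probability at least $1-3/m$ under every law in $\cP_p(\Delta)$.
\item[(iii)] If $\log m\,\log n\le cp/\Delta^3$, it rejects with probability at most $7/m$ under the law of Theorem~\ref{thm:fixed}.
\end{enumerate}
\end{corollary}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} and a union bound give
\[
\Prob\Bigl\{\max_j|\widehat A(u_j)-A(u_j)|>x\Bigr\}\le2me^{-2nx^2},\qquad x>0.
\]
Taking $x=t$ proves (i). Note also that $t\le n^{-1/4}\le1/4$.

For (ii), use Theorem~\ref{thm:detect} with $K=\frac12\log m$ and $L=\frac18\log n$. With probability at least $1-e^{-\sqrt m}\ge1-1/m$, some direction has $A(u_j)>n^{-1/8}\ge2t$. Now take $x=t$ again.

For (iii), use Theorem~\ref{thm:fixed} with $K=2\log m$. With probability at least $1-1/m$, every $A(u_j)$ is at most $1/n$. Taking $x=t-1/n$ bounds the rejection probability by $1/m+2e^{4t}/m\le7/m$.
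\end{proof}

For a small fixed $\Delta$ and a sample size $n=p^k$ with fixed $k\ge2$, the threshold is $m=\exp\{\Theta(p/\log p)\}$.

\subsection{Exactly symmetric projections}\label{sec:exact}

The preceding example leaves a small signal, which a large enough sample could reveal. We now remove the signal altogether, for an arbitrary direction set.

The construction has two steps. We first cancel the odd moments of low degree by a perturbation with small mass and small variance. We then cancel what remains visible in the searched directions, one spherical harmonic degree at a time. Counting dimensions degree by degree is familiar from ridge-function approximation \citep{maiorov}. Using a signed measure that annihilates low-degree polynomials against a dimension bound is analogous to the pattern matrix method of \citet{sherstov}.

The odd part of a signed measure $\mu$ is $\mu_o(B)=\{\mu(B)-\mu(-B)\}/2$, and $\|\mu\|$ denotes its total variation norm.

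\begin{lemma}[Cancelling low odd moments]\label{lem:moments}
Let $\E Y=0$ and $|Y|\le1$. Let $d\ge1$ be an integer and $0<\beta\le1/(24d)$. There is an odd signed measure $\kappa$ on $[-\frac12,\frac12]$ such that
\[
\int(1+\rho^2/\beta^2)\,d|\kappa|(\rho)\le9d\beta,
\]
and $\int P\,d\kappa=\E P(\beta Y)$ for every odd polynomial $P$ of degree at most $d$.
\end{lemma}

\begin{proof}
Take such a polynomial with $|P(\rho)|\le1+\rho^2/\beta^2$ on $[-\frac12,\frac12]$. Write $P(\rho)=\alpha\rho+\rho^2P_1(\rho)$, so that $P_1(0)=0$. Let $M$ be the maximum of $|P_1|$ on this interval. Bernstein's inequality $|P_1'(\rho)|\le dM(\frac14-\rho^2)^{-1/2}$ gives
\[
|P_1(\rho)|\le3dM|\rho|,\qquad|\rho|\le\tfrac14 .
\]
In particular, $|P_1|\le M/2$ on $[-4\beta,4\beta]$.

Evaluating $P$ at $\beta$ gives $|\alpha|\le2/\beta+\beta M$. For $4\beta\le|\rho|\le\frac12$, it follows that
\[
|P_1(\rho)|\le\frac1{\rho^2}+\frac1{\beta^2}+\frac{|\alpha|}{|\rho|}\le\frac{25}{16\beta^2}+\frac M4 .
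\]
Hence $M\le3/\beta^2$. Since $\E Y=0$,
\[
|\E P(\beta Y)|\le\beta^2\E|P_1(\beta Y)|\le9d\beta .
\]
Apply the Hahn--Banach and Riesz theorems with the norm $\sup_{|\rho|\le1/2}|f(\rho)|/(1+\rho^2/\beta^2)$. They give a representing measure with the required bound. Its odd part has the same properties.
\end{proof}

For $v\in\Sp$, let $\zeta_{v,\rho}$ be the uniform probability measure on $\{\theta\in\Sp:v^\top\theta=\rho\}$. Let $G_l$ be the Gegenbauer polynomial of degree $l$ for $\Sp$, normalized by $G_l(1)=1$. We use the following standard facts \citep[Chapter~1]{dx}. The polynomial $G_l$ has the parity of $l$. The function $\theta\mapsto G_l(u^\top\theta)$ is a spherical harmonic of degree $l$. Harmonics of different degrees are orthogonal in $L^2(\zeta_p)$. Finally, every harmonic $h$ of degree $l$ satisfies the Funk--Hecke identity
\begin{equation}\label{eq:FH}
\int h\,d\zeta_{v,\rho}=G_l(\rho)\,h(v).
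\end{equation}

\begin{lemma}[Decay of high harmonics]\label{lem:decay}
There is an absolute constant $C_1$ such that, for $p\ge8$, $2\le m\le e^p$ and $d=\lceil C_1\log m\rceil$,
\[
\sum_{l>d}\,\sup_{|\rho|\le1/2}G_l(\rho)^2\le4m^{-16}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:FH} to $h(\theta)=(\theta_1+i\theta_2)^l$ and $v=e_1$. This gives $G_l(\rho)=\E(\rho+i\sqrt{1-\rho^2}\,U_1)^l$, where $U$ is uniform on $\mathbb S^{p-2}$. Put $B=1-U_1^2$. By Jensen's inequality, $G_l(\rho)^2\le\E(1-3B/4)^l$ for $|\rho|\le1/2$.

Let $\alpha=(p-2)/2$ and $0<y_0<1$. Sum the geometric series and use the stochastic comparison \eqref{eq:cap}. The sum in the lemma is then at most
\[
\E\frac{4e^{-3dB/4}}{3B}\le\frac43\int_0^1\alpha y^{\alpha-2}e^{-3dy/4}\,dy\le2\bigl(y_0^{p/4}+e^{-3dy_0/4}\bigr).
\]
In the last step we split the integral at $y_0$ and used $\alpha/(\alpha-1)\le3/2$ and $\alpha-1\ge p/4$. Take $y_0=e^{-64}$ and $C_1=22/y_0$.
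\end{proof}

\begin{proposition}[Hiding a projection from a direction set]\label{prop:hide}
There is an absolute constant $C_2$ with the following property. Let $p\ge8$ and $p\le m\le e^p$, and let $\cU\subset\Sp$ have at most $m$ elements. Let $\E Y=0$ and $|Y|\le1$. Suppose that $\beta\ge p^{-2}$ and $\eta:=C_2\beta\log m\le1/10$. Then there are $v\in\Sp$ and a centered random vector $W$ in $\Sp$ such that:
\begin{enumerate}
\item[(i)] $u^\top W$ is symmetric for every $u\in\cU$;
\item[(ii)] $|\Prob(v^\top W/\beta\in B)-\Prob(Y\in B)|\le\eta$ for every Borel set $B$;
\item[(iii)] $\displaystyle\Cov(W)\preceq(\E Y^2+\eta)\beta^2vv^\top+\frac{1+\eta}{p-1}(I-vv^\top)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $d$ from Lemma~\ref{lem:decay}, and choose $C_2$ so that $10d\beta\le\eta$. Let $\mu$ be the law of $\beta Y$, and take $\kappa$ from Lemma~\ref{lem:moments}. The measure $\nu=\mu_o-\kappa$ is odd, is supported in $[-\frac12,\frac12]$, and has $\|\nu\|\le2$. Put $\lambda_l=\int G_l\,d\nu$. Then $\lambda_l=0$ if $l\le d$ or $l$ is even. Lemma~\ref{lem:decay} gives $\sum_l\lambda_l^2\le16m^{-16}$.

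For a measure $\sigma$ on $[-\frac12,\frac12]$, write $\sigma^v=\int\zeta_{v,\rho}\,d\sigma(\rho)$ for its lift to the sphere. For each $l\ge0$, let $(h_{l,i})_i$ be an orthonormal basis of
\[
E_l=\operatorname{span}\{\theta\mapsto G_l(u^\top\theta):u\in\cU\}\subset L^2(\zeta_p).
\]
This space has dimension at most $m$. Therefore
\[
\int\sum_{l,i}\lambda_l^2h_{l,i}(v)^2\,d\zeta_p(v)\le16m^{-15}\le p^{-12}.
\]
Fix a direction $v$ at which the integrand is at most $p^{-12}$. The series
\[
f=\sum_{l,i}\lambda_lh_{l,i}(v)\,h_{l,i}
\]
converges in $L^2(\zeta_p)$ to an odd function with $\|f\|_1\le\|f\|_2\le p^{-6}$.

By \eqref{eq:FH}, the signed measure $\nu^v-f\zeta_p$ annihilates every $E_l$. For $u\in\cU$, its image under $\theta\mapsto u^\top\theta$ is thus a finite signed measure on $[-1,1]$ that annihilates every polynomial. This image is zero. Since $\lambda_1=0$, the measure $\nu^v-f\zeta_p$ also annihilates all linear functions.

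We now build a positive measure with this odd part. Put
\[
H=\kappa^v+f\zeta_p,\qquad\Lambda=\mu^v+|H|-H .
\]
The measure $H$ is odd, so $|H|$ is even. Hence $\Lambda$ is nonnegative, has mass $1+\|H\|$, and has odd part $(\mu_o)^v-H=\nu^v-f\zeta_p$. Let $W$ have law $\Lambda/(1+\|H\|)$. By the previous paragraph, $W$ is centered and (i) holds. The measure $|H|-H$ is nonnegative with mass $\|H\|\le9d\beta+p^{-6}\le\eta$, which gives (ii).

For (iii), write $J=I-vv^\top$ and note that $\int\theta\theta^\top d\zeta_{v,\rho}\preceq\rho^2vv^\top+J/(p-1)$. The odd measure $H$ contributes nothing to second moments, and $|H|\le|\kappa|^v+|f|\zeta_p$. Thus
\[
\int\theta\theta^\top d\Lambda\preceq(\E Y^2+9d\beta)\beta^2vv^\top+\frac{1+9d\beta}{p-1}J+p^{-6}I .
\]
Since $p^{-6}\le\beta\min\{\beta^2,1/(p-1)\}$ and $9d\beta+\beta\le\eta$, (iii) follows.
\end{proof}

The converse requires one direction set that works for all laws at once. A random set has this property.

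\begin{proposition}[Uniform control by random directions]\label{prop:uniform}
Let $p\ge p_0$ and $2\le m\le e^p$. Let $u_1,\ldots,u_m$ be independent uniform directions. With probability at least $1-1/m$, the following holds for all $X,X^*\in\cP_p$ and all $v\in\Sp$. If $u_j^\top X\stackrel d=u_j^\top X^*$ for every $j$, and $v^\top X$ has a density bounded by $b$, then
\[
\|D_v\|_\infty\le C(p/\log^2m)^{1/3}.
\]
\end{proposition}

\begin{proof}
The claim is trivial unless $\log m\ge\sqrt p$, which we assume. Intersections of two closed halfspaces have at most $(m+1)^{2p+2}$ traces on $m$ points. Let $\delta$ be the largest difference between $\zeta_p$ and the empirical measure of the directions on such a set. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl} gives
\[
\Prob(\delta>m^{-1/4})\le8(m+1)^{2p+2}e^{-\sqrt m/32}\le1/m
\]
for large $p_0$. Work on the event $\delta\le m^{-1/4}$.

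Let $\sigma$ be the difference of the laws of $X$ and $X^*$. Then $\|\sigma\|\le2$ and
\[
D_u(t)^2=\iint\mathbf 1\{u^\top x\le t,\ u^\top y\le t\}\,d\sigma(x)\,d\sigma(y).
\]
The left side vanishes at every $u_j$. Hence $\int D_u(t)^2\,d\zeta_p(u)\le4\delta$ for every $t$. By \eqref{eq:basic},
\[
\int w\,d\zeta_p\le\int_\R\min\{2\sqrt\delta,\,t^{-2}\}\,dt\le6m^{-1/16}.
\]
For large $p_0$, Markov's inequality gives $\zeta_p\{w>m^{-1/64}\}\le m^{-1/64}$. Apply Proposition~\ref{prop:spread} with $K=L=(\log m)/64$.
\end{proof}

We can now state the main result. Define the skewness hidden from the best set of $m$ directions by
\[
\mathcal H(m,p)=\inf_{|\cU|\le m}\ \sup\bigl\{S(v):X\in\cP_p,\ v\text{ regular},\ u^\top X\text{ symmetric for all }u\in\cU\bigr\}.
\]

\begin{theorem}[Order of the hidden skewness]\label{thm:main}
For $p\ge p_0$ and $2\le m\le e^p$,
\[
\mathcal H(m,p)\asymp\min\Bigl\{1,\Bigl(\frac p{\log^2m}\Bigr)^{1/3}\Bigr\}.
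\]
Independent uniform directions attain the upper bound with probability at least $1-1/m$. For every direction set, the lower bound is attained by a law with identity covariance and a smooth positive density.
\end{theorem}

\begin{proof}
A symmetric projection of $X\in\cP_p$ is symmetric about its mean, which is zero. The upper bound therefore follows from Proposition~\ref{prop:uniform} with $X^*=-X$, Lemma~\ref{lem:compare}(ii), and $S\le1$.

For the lower bound we may assume $m\ge p$, since $p/\log^2p\ge1$. For a small constant $c_1$, put
\[
\varepsilon=c_1\min\{1,(p/\log^2m)^{1/3}\},\qquad\beta=4\varepsilon^{3/2}p^{-1/2}.
\]
Then $4c_1^{3/2}/p\le\beta\le4c_1^{3/2}/\log m$. So Proposition~\ref{prop:hide} applies when $c_1$ is small and $p_0$ is large. Use it with $\Prob(Y=1)=1/4$ and $\Prob(Y=-1/3)=3/4$. Set
\[
X'=\frac\varepsilon\beta\,W+\frac\varepsilon{10}\,Z,
\]
where $Z\sim N_p(0,I)$ is independent of $W$.

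Since $\varepsilon^3/\beta^2=p/16$, part (iii) of the proposition gives $\varepsilon\Cov(X')\preceq(\varepsilon^3+1/8)I\preceq I/2$. The variable $V=v^\top X'/\varepsilon$ has variance at most $1$ and a density bounded by $4$. By part (ii),
\[
\Prob(V\le0)\ge\tfrac34\Phi(10/3)-\tfrac1{10}\ge0.6,
\]
where $\Phi$ is the standard normal distribution function. Thus $V$ is admissible.

Lemma~\ref{lem:mixture} now gives a law with identity covariance for which $v$ is regular and $S(v)\ge c\varepsilon$. Both mixture components have smooth positive densities, and both have symmetric projections on $\cU$.
\end{proof}

\begin{corollary}[Number of directions and a finite Cram\'er--Wold theorem]\label{cor:count}
Let $p\ge p_0$.
\begin{enumerate}
\item[(i)] For $Cp^{-1/3}\le\Delta\le c$, the least $m$ with $\mathcal H(m,p)\le\Delta$ satisfies $\log m\asymp\sqrt p\,\Delta^{-3/2}$.
\item[(ii)] Let $2\le m\le e^p$. Take the supremum of $\|D_v\|_\infty$ over pairs $X,X^*\in\cP_p$ whose projections agree in law on $\cU$, and over $v$ such that $v^\top X$ has a density bounded by $b$. The infimum of this quantity over $|\cU|\le m$ has order $\min\{1,(p/\log^2m)^{1/3}\}$.
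\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows by solving the estimate of Theorem~\ref{thm:main} for $m$. The upper bound in (ii) is Proposition~\ref{prop:uniform}. For the lower bound, take $X$ from Theorem~\ref{thm:main} and $X^*=-X$, and use Lemma~\ref{lem:compare}(ii).
\end{proof}

Below the $\exp(\sqrt p)$ scale, the shape of the hidden projection is asymptotically arbitrary. No regularity constant is prescribed in the next statement.

\begin{theorem}[Arbitrary hidden projections]\label{thm:any}
Let $\cU^{(p)}\subset\Sp$ be finite nonempty sets with $\log|\cU^{(p)}|=o(\sqrt p)$. Let $Y_0$ be any centered variable with variance at most one. For all large $p$ there are $X_p\in\cP_p$ with positive densities, and $v_p\in\Sp$, such that $u^\top X_p$ is symmetric for every $u\in\cU^{(p)}$ and $v_p^\top X_p$ converges in distribution to $Y_0$.
\end{theorem}

\begin{proof}
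By approximation and a diagonal argument, we may assume that $\E Y_0^2<1$ and $|Y_0|\le B$ for some $B\ge1$. Apply Proposition~\ref{prop:hide} with $m=\max\{p,|\cU^{(p)}|\}$, $Y=Y_0/B$ and $\beta=B\sqrt{2/p}$. Then $\eta\to0$.

Put $X_p=\sqrt{p/2}\,W+Z/p$, with an independent $Z\sim N_p(0,I)$. Part (iii) gives $\Cov(X_p)\preceq I$ for large $p$. Parts (i) and (ii) give the symmetry and the convergence.
\end{proof}

In particular, the population skewness summary of \citet{bd} can be exactly zero on any $\exp\{o(\sqrt p)\}$ directions, at every level, while the Bowley coefficient in another direction is arbitrarily close to its maximum value of one.

\section{Conclusions}\label{sec:conclusions}

Under a covariance bound, excluding a small fixed skewness in all regular directions takes $\exp\{\Theta(\sqrt p)\}$ exactly symmetric projections. This is far fewer than a search for a spherical cap uses, but more than any polynomial. Coordinate directions or other designed sets can improve on random directions only through the constant in the exponent. With a finite sample and $p^2\le n\le m\le e^p$, the random-direction test studied here has threshold $\log m\,\log n\asymp p/\Delta^3$.

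The results have several limitations. They concern the skewness component of the diagnostic and do not treat its tail-ratio component. The positive results assume finite variance and use all quantile levels. The constants are not optimized, and we have not treated $m>e^p$. Corollary~\ref{cor:test} concerns one test, so it does not limit procedures that choose directions from the data.

The main open case is $L>K$, where the signal sought is smaller than the fraction of directions carrying it. The law in Theorem~\ref{thm:main} depends on the direction set, while the fixed law of Theorem~\ref{thm:fixed} is only approximately symmetric in typical directions. For fixed $\Delta$, we do not know whether one law in $\cP_p(\Delta)$ can have exactly symmetric projections outside a set of measure $e^{-c\sqrt p}$. Theorem~\ref{thm:detect} shows that the order $\sqrt p$ in this exponent cannot be exceeded.

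\end{document}
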